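\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\var}{{\rm var}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}
\title{Dimension-free variance reduction with leapfrog integrator snippets for strongly log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that expectations are required under a density $\pi\propto e^{-U}$ on $\R^d$. The integrator snippet estimator of Andrieu, Camara Escudero and Zhang is a weighted average over $T+1$ consecutive states of a numerical integrator. They show that, for a snippet drawn from a suitable mixture, its variance is no larger than that of one exact draw from $\pi$. They do not bound the gain from below.

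We do so for the leapfrog integrator with stepsize $\epsilon$, when $U$ is $m$-strongly convex with bounded continuous Hessian. If $\epsilon$ is below a threshold, such a snippet removes at least a fraction $c\min\{1,m(T\epsilon)^2\}$ of the variance of \emph{every} square integrable function of the position, with $c$ universal. Equivalently, multinomial Hamiltonian Monte Carlo has a global spectral gap of that size. For fixed convexity and regularity constants the threshold is of order $d^{-1/2}$. It becomes $d^{-1/3}$ if the Hessian is Lipschitz in Frobenius norm, and $d^{-1/4}$ if in addition $|\Delta^2U|=O(d)$. All three rates are optimal in the worst case, with no logarithmic loss. For a fixed function, in the limit of small stepsizes and long snippets, at least one third of the variance is removed, and one third is best possible. The dependence of the cost on the condition number $\kappa$ is shown to be optimal only in the second class, for $d\geq\kappa^3$.
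\end{abstract}

\tableofcontents

\section{Overview and motivation: the variance absorbed by a snippet}\label{sec:overview}

Let $\pi(x)=e^{-U(x)}$ be a probability density on $\R^d$ under which expectations are to be estimated. As in Hamiltonian Monte Carlo (HMC) we add a velocity $v$ with standard normal distribution $\varpi$. We set $z=(x,v)\in\mathsf Z:=\R^d\times\R^d$, $\mu:=\pi\otimes\varpi$ and $H(z):=U(x)+|v|^2/2$. Distributions and their densities share a symbol, and functions of $x$ are also viewed as functions of $z$.

Given an invertible and volume preserving map $\psi\colon\mathsf Z\to\mathsf Z$ and an integer $T\geq1$, the integrator snippet grown from $z$ is $(z,\psi(z),\ldots,\psi^T(z))$. Andrieu, Camara Escudero and Zhang \cite{ACZ} build their methodology on the mixture and the weighted average
\[
\bar\mu(k,\dd z):=\frac{\mu\circ\psi^k(z)}{T+1}\,\dd z\quad(k\in\llbracket0,T\rrbracket)\,,\qquad
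S_Tf(z):=\frac{\sum_{k=0}^T\mu\circ\psi^k(z)\,f\circ\psi^k(z)}{\sum_{k=0}^T\mu\circ\psi^k(z)}\,.
\]
If $(K,\check Z)\sim\bar\mu$ then $\psi^K(\check Z)\sim\mu$, and $S_Tf(\check Z)$ is the conditional expectation of $f\circ\psi^K(\check Z)$ given $\check Z$. Their variance reduction result \cite[Proposition 5]{ACZ} states that $S_Tf(\check Z)$ is unbiased for $\mu(f)$ and that
\begin{equation}\label{eq:source}
\var_{\bar\mu}(S_Tf)=\var_\mu(f)-\A_T(f)\,,\qquad
\A_T(f):=\E_{\bar\mu}\big[\var_{\bar\mu}\big(f\circ\psi^K(\check Z)\mid\check Z\big)\big]\,.
\end{equation}
We call $\A_T(f)$ the \emph{absorbed variance}. It is the criterion used to adapt the stepsize in \cite{ACZ}. Identity \eqref{eq:source} holds for every $\psi$, including $\psi=\Id$, and by itself only guarantees $\A_T(f)\geq0$. The question is how large $\A_T(f)$ is for the integrator used in practice.

\begin{example}[Leapfrog integrator]\label{exa:leapfrog}
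For a stepsize $\epsilon>0$ let
\[
\psi(x,v):=\Big(y,\;v-\frac\epsilon2\big(\nabla U(x)+\nabla U(y)\big)\Big)\,,\qquad y:=x-\frac{\epsilon^2}2\nabla U(x)+\epsilon v\,.
\]
This map preserves volume, and $\psi^{-1}=\sigma\circ\psi\circ\sigma$ for $\sigma(x,v):=(x,-v)$. A snippet costs $T$ new gradient evaluations and covers an integration time $\tau:=T\epsilon$.
\end{example}

We study the fraction of the variance which is absorbed whatever the test function,
\begin{equation}\label{eq:gamma}
\gamma_T:=\inf\big\{\A_T(f)/\var_\pi(f)\colon f\in L^2(\pi)\text{ non-constant}\big\}\,.
\end{equation}
Our main result, Theorem~\ref{thm:main}, concerns $C^2$ potentials with $m\,\Id\preceq\nabla^2U\preceq L\,\Id$, $m>0$. Under a condition on $\epsilon$ which does not involve $T$, it sharpens \eqref{eq:source} to
\[
\var_{\bar\mu}(S_Tf)\leq\big(1-c\min\{1,m\tau^2\}\big)\var_\pi(f)\qquad\text{for all }f\in L^2(\pi)\text{ and }T\geq1\,,
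\]
with $c>0$ universal. There is no remainder term and no exceptional set of states. The table gives, up to constants, the number of leapfrog steps needed to absorb a small fixed fraction of the variance, when one tuning must serve a whole class of targets. Here $L=1$, $\kappa=1/m\geq4$ and $d$ is large.
\begin{center}
\begin{tabular}{l|c|c}
Further regularity of $U$ & $T$ sufficient & $T$ necessary\\\hline
none & $\kappa\,d^{1/2}$ & $\kappa^{1/2}d^{1/2}$\\
$\nabla^2U$ is $1$-Lipschitz in Frobenius norm & $\kappa^{1/2}d^{1/3}+\kappa^{3/4}d^{1/4}$ & $\kappa^{1/2}d^{1/3}$\\
the same, and $|\Delta^2U|\leq d$ & $\kappa^{3/4}d^{1/4}$ & $\kappa^{1/2}d^{1/4}$
\end{tabular}
\end{center}

The number $\gamma_T$ is also the spectral gap of multinomial HMC. The $d^{1/4}$ bounds of \cite{CGJ,Ob} for Metropolised leapfrog samplers discard a set of small probability, and so do not give a spectral gap. This is not an artefact of their proofs: at the same stepsize, Metropolised HMC can have an exponentially small gap on a standard normal target (Example~\ref{exa:MH}). To our knowledge Theorem~\ref{thm:main} is the first dimension-free global gap for leapfrog HMC at a cost of order $d^{1/4}$.

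The manuscript proceeds as follows. Section~\ref{sec:example} explains the mechanism on the exact flow and derives a lower bound on $\A_T$ valid for any integrator. Section~\ref{sec:main} states and justifies the main result and shows in which respects it is sharp; earlier work is reviewed in Subsection~\ref{subsec:links}. Limitations are discussed in Section~\ref{sec:discussion}. Appendix~\ref{app:background} collects notation and classical inequalities, and Appendices~\ref{app:upper} and \ref{app:lower} contain the longer proofs. Throughout, $c$ and $C$ are positive universal constants which may change from line to line, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho)$.

\section{An introductory example}\label{sec:example}

\subsection{The exact flow}

The following formal calculation is standard in hypocoercivity \cite{DMS,ADNR,CLW}, and serves only as a guide. Let $\pi(f)=0$ and let $\phi$ solve $\Delta\phi-\nabla U\cdot\nabla\phi=f$. Along Hamilton's flow the first two time derivatives of $\phi(x_t)$ are
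\[
j=v\cdot\nabla\phi\,,\qquad u=v^\top\nabla^2\phi\,v-\nabla U\cdot\nabla\phi\,.
\]
The average of $u$ over $v$ is $f$. Bochner's identity gives $\|u\|_\mu^2=\|f\|_\pi^2+2\|\nabla^2\phi\|_\pi^2\leq3\|f\|_\pi^2$ and $\|j\|_\mu^2\leq\|f\|_\pi^2/m$. Hence $f$ has correlation at least $1/\sqrt3$ with a time derivative, and this derivative averages out once $m\tau^2$ is large.

One cannot transfer this to the leapfrog integrator by arguing that trajectories are accurate. For a standard normal $\pi$ and $\epsilon\asymp d^{-1/4}$, a trajectory started near the mode has an energy error of order $\sqrt d$ at time one, and the function $f$ in \eqref{eq:gamma} may be supported near the mode. We use instead a discrete notion of time derivative which involves a single integration step.

\subsection{Integrator snippets and fluxes}

In this subsection $\psi$ is any invertible, volume preserving map and $\mu$ is any positive density. From the definition,
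\begin{equation}\label{eq:A-min}
\A_T(f)=\frac1{T+1}\int\min_{b\in\R}\sum_{k=0}^T\mu\circ\psi^k(z)\big(f\circ\psi^k(z)-b\big)^2\,\dd z\,.
\end{equation}
Note that $\A_T^{1/2}$ is a seminorm and that $\A_T(f)\leq\var_\mu(f)$. Let $\alpha:=1\wedge(\mu\circ\psi/\mu)$. We think of a function $J(z)$ as a flux from $z$ to $\psi(z)$. The second statement below is then a version for snippets of Thomson's principle for electrical networks \cite{DS}.

\begin{prop}\label{prop:flux}
Let $T\geq1$ and $f\in L^2(\mu)$.
\begin{enumerate}
\item We have $\mu\big(\alpha\,(f\circ\psi-f)^2\big)\leq4\A_1(f)\leq6\A_T(f)$.
\item For $J\colon\mathsf Z\to\R$ measurable let
\[
u:=\frac{J-J\circ\psi^{-1}}\mu\,,\qquad j:=\frac{J+J\circ\psi^{-1}}{2\mu}\,.
\]
If $\|u\|_\mu\leq A$ and $\|j\|_\mu\leq B$ with $0<A<2B$, then
\[
|\mu(fu)|\leq\Big(A+\frac{\sqrt{12}\,B}T\Big)\A_T(f)^{1/2}\,.
\]
\end{enumerate}
\end{prop}

\begin{proof}
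Let $n:=T+1$. For $T=1$ the minimum in \eqref{eq:A-min} equals $\frac{\mu\cdot\mu\circ\psi}{\mu+\mu\circ\psi}(f\circ\psi-f)^2\geq\frac12\mu\alpha(f\circ\psi-f)^2$. Splitting a snippet into $\lfloor n/2\rfloor$ disjoint consecutive pairs gives $n\A_T\geq2\lfloor n/2\rfloor\A_1\geq\frac23n\A_1$. This is the first statement.

For the second, take real numbers $a_0,\ldots,a_n$ with $a_0=a_n=0$. For $k\in\llbracket0,T\rrbracket$ put $\bar a_k:=(a_k+a_{k+1})/2$, $a'_k:=a_{k+1}-a_k$ and
\[
w_k:=a_{k+1}\,J\circ\psi^k-a_k\,J\circ\psi^{k-1}=\big(\mu\,(\bar a_ku+a'_kj)\big)\circ\psi^k\,.
\]
The three sums $\sum_kw_k$, $\sum_ka'_k$ and $\sum_k\bar a_ka'_k$ telescope to zero. With $\Sigma:=\sum_k\bar a_k=\sum_ka_k$ we therefore have
\[
\Sigma\,\mu(fu)=\int\sum_{k=0}^Tw_k\,(f\circ\psi^k-S_Tf)\,\dd z\,,
\]
and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:CS}
\Sigma^2\mu(fu)^2\leq n\A_T(f)\sum_{k=0}^T\|\bar a_ku+a'_kj\|_\mu^2\leq n\A_T(f)\sum_{k=0}^T\big(A^2\bar a_k^2+B^2a_k'^2\big)\,.
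\end{equation}
Write $q:=A/(2B)=\tanh\omega$ and $t_k:=\tanh(k\omega)$, and choose $a_k:=1-\cosh((2k-n)\omega)/\cosh(n\omega)$. Then $\Sigma=n-t_n/q$ and, for $0<k<n$,
\[
\tfrac14A^2(a_{k-1}+2a_k+a_{k+1})+B^2(2a_k-a_{k-1}-a_{k+1})=A^2\,.
\]
Multiplying by $a_k$ and summing shows that the last sum in \eqref{eq:CS} equals $A^2\Sigma$. Let $s:=q\sqrt{n^2-1}\geq qT$. Since $A(1+\sqrt3/s)\leq A+\sqrt{12}B/T$, it remains to prove that $\Sigma/n\geq s^2/(s+\sqrt3)^2$.

If $s\geq\sqrt3$ then $\Sigma/n\geq1-1/s\geq s/(s+2\sqrt3)\geq s^2/(s+\sqrt3)^2$. If $s\leq\sqrt3$ we use the identity $t_{k+1}-t_k=q(1-t_kt_{k+1})$, which gives $\Sigma=\sum_{k=0}^Tt_kt_{k+1}$. From $t_k\geq kq/\sqrt{1+k^2q^2}$ and $T^2+n^2\leq2(n^2-1)$ we get $t_kt_{k+1}\geq k(k+1)q^2/(1+s^2)$. Hence $\Sigma/n\geq s^2/(3+3s^2)\geq s^2/(s+\sqrt3)^2$.
\end{proof}

Although the conclusion concerns a snippet of any length, $u$ and $j$ only depend on one forward and one backward step.

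\section{Variance reduction with the leapfrog integrator}\label{sec:main}

\subsection{Main result}

From now on $\psi$ is the integrator of Example~\ref{exa:leapfrog}.

\begin{assumption}\label{ass}
The potential $U$ is $C^2$, and $m\,\Id\preceq\nabla^2U\preceq L\,\Id$ with $0<m\leq L<\infty$. The constants $\Gamma,\Lambda\in[0,\infty]$ are such that
\[
|\nabla^2U(x)-\nabla^2U(x')|_{\rm F}\leq\Gamma|x-x'|\quad\text{for }x\neq x'\,,\qquad|\Delta^2U|\leq\Lambda d\,,
\]
where $|\cdot|_{\rm F}$ is the Frobenius norm and the bi-Laplacian is taken in the sense of distributions. An infinite constant imposes no condition.
\end{assumption}

For $U(x)=\sum_iU_i(x_i)$, or any rotation of it, one may take $\Gamma=\max_i\|U_i'''\|_\infty$ and $\Lambda=\max_i\|U_i''''\|_\infty$. No product structure is assumed below. The stepsize enters through the dimensionless quantity
\begin{equation}\label{eq:delta}
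\delta:=d\min\{L\epsilon^2,\,\Gamma\epsilon^3,\,\Lambda\epsilon^4\}+\sqrt{d/m}\,\min\{L\epsilon,\,(L^{3/2}+\Gamma)\epsilon^2\}\,.
\end{equation}

\begin{thm}\label{thm:main}
There are universal constants $\delta_0,c,C>0$ with the following property. Suppose that Assumption~\ref{ass} holds and that $\delta\leq\delta_0$. Then for every $T\geq1$, with $\tau=T\epsilon$,
\begin{enumerate}
\item for every $f\in L^2(\pi)$,
\begin{equation}\label{eq:main}
(1-C\delta)\,\var_\pi(f)^{1/2}\leq\Big(\sqrt3+\sqrt{\frac{12}{m\tau^2}}\,\Big)\A_T(f)^{1/2}+C\A_1(f)^{1/2}\,,
\end{equation}
and for $f\in H^1(\pi)$ the last term may be replaced with $C\epsilon\|\nabla f\|_\pi$;
\item $\var_{\bar\mu}(S_Tf)\leq(1-\gamma_T)\var_\pi(f)$ for every $f\in L^2(\pi)$, where
\[
\gamma_T\geq(1-C\delta)\Big(C+\sqrt{\frac{12}{m\tau^2}}\,\Big)^{-2}\geq c\min\{1,m\tau^2\}\,;
\]
\item for fixed $U$ and $f\in L^2(\pi)$, as $\epsilon\to0$ and $T\epsilon\to\tau\in(0,\infty]$,
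\[
\liminf\A_T(f)\geq\Big(\sqrt3+\sqrt{\frac{12}{m\tau^2}}\,\Big)^{-2}\var_\pi(f)\,.
\]
\end{enumerate}
\end{thm}

The lower bounds increase with $T$. Snippets which are too long, or resonant, therefore cost more but do not lose the guarantee.

\subsection{Justification}\label{subsec:justification}

Replacing $x$ with $\sqrt L\,x$ and $\epsilon$ with $\sqrt L\,\epsilon$ changes none of $\delta$, $m\tau^2$, $\A_T(f)$ and $\epsilon\|\nabla f\|_\pi$. In this subsection and in Appendix~\ref{app:upper} we therefore take $L=1$, and we assume $\delta\leq\delta_0$ for a small enough universal $\delta_0$. Then $m\leq1$, $\epsilon<1$ and
\begin{equation}\label{eq:zeta}
\epsilon^2\sqrt d\;\leq\;\zeta:=\sqrt d\min\{\epsilon,(1+\Gamma)\epsilon^2\}\;\leq\;\delta\sqrt m\,.
\end{equation}
For a function $F(x,v)$, we write $\varpi(F)$ for its integral in $v$ at fixed $x$, and $\|F\|_{\varpi,p}$ for the corresponding $L^p(\varpi)$ norm. Let $h:=\epsilon^2/2$ and, for $t\in[0,h]$,
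\[
X_t:=x-t\nabla U(x)+\sqrt{2t}\,v\,,\qquad Q_tf(x):=\varpi\big(f(X_t)\big)\,.
\]
Thus $X_t$ is the position after one leapfrog step of size $\sqrt{2t}$, and $X_h=y$. The one-step energy error is $\En:=H\circ\psi-H$, so that $\alpha=1\wedge e^{-\En}$.

The proof rests on four lemmas, established in Appendix~\ref{app:upper}. The first controls one step from \emph{every} position, however atypical.

\begin{lem}\label{lem:energy}
For every $x\in\R^d$,
\begin{enumerate}
\item $\varpi(e^{-\En})\leq\exp\big(C\delta+C\epsilon^4|\nabla U(x)|^2\big)$,
\item $\|\alpha-\alpha\circ\sigma\|_{\varpi,4}\leq C\epsilon\big(\zeta+\epsilon^2|\nabla U(x)|\big)$,
\item $\|1-\alpha\|_{\varpi,2}\leq C\delta$ and $\|1/\alpha\|_{\varpi,2}\leq C$.
\end{enumerate}
\end{lem}

The distribution $\pi Q_t$ may have heavier tails than $\pi$, so Bochner's identity under $\pi$ does not control derivatives evaluated at $X_t$. We apply it instead to a slightly larger log-concave measure, built from the Moreau envelope of $U$.

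\begin{lem}\label{lem:nu}
There is $V\in C^2(\R^d)$ with $(1-C\delta)m\,\Id\preceq\nabla^2V\preceq\Id$ such that, with $\nu(\dd x):=e^{-V(x)}\dd x$ (not normalised),
\begin{enumerate}
\item $0\leq U-V\leq C\epsilon^4|\nabla U|^2$ and $|\nabla U-\nabla V|\leq C\epsilon^4|\nabla V|\leq\frac12|\nabla V|$,
\item $\pi\leq\nu$ and $\pi Q_t\leq(1+C\delta)\nu$ for $t\in[0,h]$. In particular $\|Q_tF\|_\pi\leq(1+C\delta)\|F\|_\nu$.
\end{enumerate}
\end{lem}

Let $\Lg:=\Delta-\nabla V\cdot\nabla$ and $w:=\dd\pi/\dd\nu=e^{V-U}\leq1$. The next lemma provides the flux.

\begin{lem}\label{lem:flux}
Let $\phi\in C_c^\infty(\R^d)$ with $\|\Lg\phi\|_\nu\leq1$.
\begin{enumerate}
\item For $t\in[0,h]$, $\big\|Q_t\phi-\phi-\int_0^tQ_s\Lg\phi\,\dd s\big\|_\pi\leq C\delta t$.
\item For $J:=\mu\,\alpha\,(\phi\circ\psi-\phi)$, the functions $u$ and $j$ of Proposition~\ref{prop:flux} satisfy
\[
\|u\|_\mu\leq(1+C\delta)\sqrt3\,\epsilon^2\,,\qquad\|j\|_\mu\leq(1+C\delta)\frac\epsilon{\sqrt m}\,,\qquad\|\varpi(u)-2(Q_h\phi-\phi)\|_\pi\leq C\delta\epsilon^2\,.
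\]
\end{enumerate}
\end{lem}

This flux only detects a smoothed version of $f$. What the smoothing removes is controlled by the variance absorbed in one step.

\begin{lem}\label{lem:rough}
For $t\in[0,h]$,
\begin{enumerate}
\item $\|f-Q_t(wf)\|_\pi\leq C\delta\|f\|_\pi+C\epsilon\|\nabla f\|_\pi$ for $f\in H^1(\pi)$,
\item $\|f-Q_t(wf)\|_\pi\leq C\delta\|f\|_\pi+C\A_1(f)^{1/2}$ for $f\in L^2(\pi)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\pi(f)=0$. Let $\beta:=\sqrt3+\sqrt{12/(m\tau^2)}$ and $\bar Q:=h^{-1}\int_0^hQ_t\,\dd t$. For $\phi$ as in Lemma~\ref{lem:flux} we have $\mu(fu)=\pi\big(f\varpi(u)\big)$ and $\|\varpi(u)-\epsilon^2\bar Q\Lg\phi\|_\pi\leq C\delta\epsilon^2$. Since $\sqrt3\epsilon^2<2\epsilon/\sqrt m$, Proposition~\ref{prop:flux} applies. By homogeneity it gives
\begin{equation}\label{eq:dual}
|\pi(f\,\bar QF)|\leq\big[(1+C\delta)\beta\A_T(f)^{1/2}+C\delta\|f\|_\pi\big]\,\|F\|_\nu
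\end{equation}
for all $F\in\Lg(C_c^\infty)$. These functions are dense in $\{F\in L^2(\nu)\colon\nu(F)=0\}$, see Appendix~\ref{app:background}, and $\bar Q\colon L^2(\nu)\to L^2(\pi)$ is bounded. We may therefore take $F=wf$, for which $\nu(F)=\pi(f)=0$ and $\|F\|_\nu^2=\pi(wf^2)\leq\|f\|_\pi^2$. By Lemma~\ref{lem:rough},
\[
\pi\big(f\,\bar Q(wf)\big)\geq\|f\|_\pi\big[(1-C\delta)\|f\|_\pi-C\A_1(f)^{1/2}\big]\,,
\]
and likewise with $\epsilon\|\nabla f\|_\pi$ in place of $\A_1(f)^{1/2}$. Comparison with \eqref{eq:dual} proves the first statement.

The second statement follows from \eqref{eq:source}, \eqref{eq:main} and $\A_1\leq\frac32\A_T$. For the third, note that $\delta\to0$ as $\epsilon\to0$. For bounded continuous $f$ we have $\A_1(f)\leq\frac12\|f\circ\psi-f\|_\mu^2\to0$ by dominated convergence. This extends to $L^2(\pi)$, because $\A_1^{1/2}$ is a seminorm bounded by $\|\cdot\|_\pi$ for every $\epsilon$.
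\end{proof}

\subsection{MCMC with integrator snippets}

Independent draws from $\bar\mu$ are rarely available, but snippets can be generated by a Markov chain. Given $x$, draw $v\sim\varpi$ and $l$ uniform on $\llbracket0,T\rrbracket$, and set $\check z:=\psi^{-l}(x,v)$. Then draw $k\sim\bar\mu(\cdot\mid\check z)$ and return the position of $\psi^k(\check z)$. This is multinomial HMC, see \cite{Bet} and \cite[Appendix I.2]{ACZ}. We denote its kernel $P$.

\begin{cor}\label{cor:mcmc}
The kernel $P$ is self-adjoint and positive on $L^2(\pi)$, with spectral gap $\gamma_T$. Hence, under the assumptions of Theorem~\ref{thm:main} and with $\gamma:=c\min\{1,m\tau^2\}$,
\begin{enumerate}
\item $\chi^2(\rho P^n\,\|\,\pi)\leq(1-\gamma)^{2n}\chi^2(\rho\,\|\,\pi)$ for every initial distribution $\rho$,
\item if $\check Z_1,\ldots,\check Z_N$ are generated by the stationary chain, then for every $f\in L^2(\pi)$
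\[
\var\Big(\frac1N\sum_{i=1}^NS_Tf(\check Z_i)\Big)\leq\frac{2\,\var_\pi(f)}{\gamma N}\,.
\]
\end{enumerate}
\end{cor}

\begin{proof}
If $x\sim\pi$ then $(l,\check z)\sim\bar\mu$. The two stages of the update therefore correspond to the conditional expectation $S_T\colon L^2(\pi)\to L^2(\bar\mu)$ and its adjoint, and $P=S_T^*S_T$. By \eqref{eq:source} the Dirichlet form of $P$ is $\A_T$. This identifies the gap and gives the first statement. For $\pi(f)=0$ the covariance at lag $i\geq0$ of the sequence $S_Tf(\check Z_\cdot)$ is $\pi(fP^{i+1}f)\leq(1-\gamma)^{i+1}\|f\|_\pi^2$, and summing gives the second.
\end{proof}

The way in which the states of a trajectory are weighted matters for this result.

\begin{example}[Metropolised alternatives]\label{exa:MH}
Let $\pi$ be standard normal, $\epsilon=\sqrt{\delta_0}\,d^{-1/4}$ and $T=\lfloor1/\epsilon\rfloor$. Here $\Gamma=\Lambda=0$ and $\delta=\delta_0$, so $\gamma_T\geq c$. By \eqref{eq:gauss} below, the energy error after $k\leq T$ steps from $x=0$ is at least $ck^2\epsilon^4|v|^2$. That state is thus accepted by a Metropolis--Hastings test with probability at most $e^{-ck^2}$, on average over $v$. Testing with indicators of small balls around $0$ shows that HMC with $T$ steps has a spectral gap of at most $e^{-c\sqrt d}$. The uniform mixture over $k\in\llbracket0,T\rrbracket$, which is the competitor considered in \cite[Section 1]{ACZ}, has a gap of at most $Cd^{-1/4}$.
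\end{example}

\subsection{Sharpness and computational considerations}\label{subsec:sharp}

The two results that follow are proved in Appendix~\ref{app:lower}. The first shows that neither $\sqrt{12}$ nor $\sqrt3$ can be lowered in Theorem~\ref{thm:main}.

\begin{prop}\label{prop:constants}
\begin{enumerate}
\item If $\pi=\mathcal N(0,m^{-1}\Id)$ then, for all $\epsilon$ and $T$,
\[
\gamma_T\leq\Big(1+\frac{m\tau^2}4\Big)\frac{m(\tau+2\epsilon)^2}{12}\qquad\text{and}\qquad\gamma_T\leq m\tau^2\,.
\]
\item For every $\eta>0$ there are a potential on $\R$ satisfying Assumption~\ref{ass} and a non-constant $f\in L^2(\pi)$ such that, for every $\tau\in(0,\infty)$, $\limsup\A_T(f)\leq(\frac13+\eta)\var_\pi(f)$ as $\epsilon\to0$ and $T\epsilon\to\tau$.
\end{enumerate}
\end{prop}

The second shows that the first term of \eqref{eq:delta} cannot be relaxed. Let $\mathcal U_2(\kappa,d)$ be the class of potentials satisfying Assumption~\ref{ass} with $L=1$ and $m=1/\kappa$. Let $\mathcal U_3(\kappa,d)$ be the subclass with $\Gamma=1$, and $\mathcal U_4(\kappa,d)$ the subclass with $\Gamma=\Lambda=1$.

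\begin{thm}\label{thm:lower}
Let $s\in\{2,3,4\}$, $\kappa\geq4$, $d\geq2$ and $\epsilon>0$. There is $U\in\mathcal U_s(\kappa,d)$ such that, for all $T\geq1$,
\[
\gamma_T\leq C\exp\big(-c\,d\min\{1,\epsilon^s\}\big)\,.
\]
\end{thm}

Fix $\gamma_*\in(0,c]$, with $c$ as in Theorem~\ref{thm:main}. Let $T_s(\kappa,d)$ be the least $T$ for which a single stepsize achieves $\gamma_T\geq\gamma_*$ for all $U\in\mathcal U_s(\kappa,d)$.

\begin{cor}\label{cor:cost}
There are $c_*,d_*>0$, depending only on $\gamma_*$, such that for $\kappa\geq4$ and $d\geq d_*$ we have $T_s(\kappa,d)\geq c_*\kappa^{1/2}d^{1/s}$ for $s\in\{2,3,4\}$, and
\[
T_2(\kappa,d)\leq C\kappa d^{1/2}\,,\quad T_3(\kappa,d)\leq C\big(\kappa^{1/2}d^{1/3}+\kappa^{3/4}d^{1/4}\big)\,,\quad T_4(\kappa,d)\leq C\kappa^{3/4}d^{1/4}\,.
\]
In particular $T_s\asymp d^{1/s}$ for fixed $\kappa$, and $T_3\asymp\kappa^{1/2}d^{1/3}$ when $d\geq\kappa^3$.
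\end{cor}

\begin{proof}
For the upper bounds take $\epsilon$ to be a small multiple of $(\kappa d)^{-1/2}$, $\min\{d^{-1/3},(\kappa d)^{-1/4}\}$ and $(\kappa d)^{-1/4}$ respectively, so that $\delta\leq\delta_0$. Then take $T=\lceil\sqrt\kappa/\epsilon\rceil$. Conversely, for $d\geq d_*$, Theorem~\ref{thm:lower} forces $\epsilon^sd\leq c^{-1}\log(C/\gamma_*)$, while Proposition~\ref{prop:constants} forces $T^2\epsilon^2\geq\gamma_*\kappa$.
\end{proof}

\subsection{Links to the literature}\label{subsec:links}

Weighting the states of a leapfrog trajectory goes back to the windows of states of Neal \cite{Neal}. Related schemes appear in \cite{Bet,ND}, and couplings for multinomial HMC in \cite{Xu}. Besides \eqref{eq:source}, the analysis in \cite[Appendix H]{ACZ} gives variance bounds for bounded test functions in terms of moments of the weights, and some calculations for the exact flow. None of these bounds $\gamma_T$ away from zero.

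For the exact dynamics, relaxation on the time scale $m^{-1/2}$ is known in $L^2$ \cite{CLW,LW,EL}, and in relative entropy for randomised HMC \cite{MSWW}. The idea of testing against the solution of a Poisson equation and invoking Bochner's identity is taken from the hypocoercivity literature. What we add is a way to carry it out for weighted leapfrog snippets, on all of $L^2(\pi)$.

For the leapfrog integrator, the scaling $\epsilon\asymp d^{-1/4}$ was identified for product targets in \cite{BPRSS}. Chen, Gatmiry and Jiang \cite{CGJ} proved a corresponding mixing bound from a warm start, under the Frobenius--Lipschitz condition that we borrow. Bou-Rabee \cite{BR} obtains, for Metropolised randomised HMC from a warm start, a cost $\tilde O\big(\sqrt{\kappa d}+L_H^{1/2}(d/m)^{3/4}\big)$. There $L_H$ is the Lipschitz constant of the Hessian in operator norm, and the proof uses restricted conductance. Oberd\"orster \cite{Ob} obtains $\tilde O\big((\kappa^{1/2}+\Gamma^{1/2}m^{-3/4})d^{1/4}\big)$ for a Metropolised kinetic Langevin sampler, from warm starts or from points in a set of high probability. On $\mathcal U_4(\kappa,d)$ we reach the worst-case value of that cost, without logarithms and for a global spectral gap. The bound of \cite{Ob} is smaller than ours when $\Gamma\ll L^{3/2}$, and it needs no fourth derivative. Corollary~\ref{cor:cost} shows that for $\gamma_T$ some assumption beyond $\Gamma<\infty$ is needed to reach $d^{1/4}$. Convergence results for No-U-Turn samplers, whose trajectory length is adaptive, can be found in \cite{Gru,Bal}.

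Explicit global gaps have been proved for the Metropolis-adjusted Langevin algorithm. Liu and Tong \cite{LT} obtain one of order $(\kappa^2d)^{-1}$ from an acceptance bound which is uniform in the position, as is the third statement of Lemma~\ref{lem:energy}. Qin \cite{Qin} treats a randomised stepsize. In the other direction, Lee, Shen and Tian \cite{LST} show that, for $\kappa=O(d^4)$, Metropolised HMC with fixed $\epsilon$ and $T$ needs $\Omega(\kappa\sqrt{d/\log d})$ gradient evaluations per relaxation time on some Gaussian target. Gaussian potentials belong to $\mathcal U_4(\kappa,d)$, so snippets are polynomially faster in both $\kappa$ and $d$. Trapping a chain near the mode and tuning a resonance, as we do for Theorem~\ref{thm:lower}, are devices from \cite{Chewi,LST}.

\section{Discussion}\label{sec:discussion}

For smooth strongly log-concave targets and suitable stepsizes, leapfrog snippets absorb a dimension-free fraction of the variance of every function of the position. This bears on the choice between the number and the length of the snippets, raised in \cite{ACZ}. In the worst case the absorbed fraction grows like $m\tau^2$ until $\tau\asymp m^{-1/2}$, and Proposition~\ref{prop:constants} shows that it may then stay close to one third however long the snippet.

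Three points remain open. First, the dependence on $\kappa$ in Corollary~\ref{cor:cost} is only matched for $s=3$ and $d\geq\kappa^3$. Our argument uses no cancellation of energy errors between steps, which is where the second term of \eqref{eq:delta} might be improved. Second, we obtain the constant $\sqrt3$ for functions which vary little over one step; in the bound on $\gamma_T$ it is replaced with an unspecified universal constant. Third, like \eqref{eq:source}, our results concern snippets distributed according to $\bar\mu$, whether independent or generated by $P$. They do not control the importance weights of the interacting sequential Monte Carlo (SMC) sampler of \cite{ACZ}. They do supply a spectral gap for $P$, which is the type of assumption made on the mutation kernel in the finite sample analysis of waste-free SMC in \cite{LCV}.

\appendix

\section{Notation and background}\label{app:background}

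We write $\llbracket a,b\rrbracket$ for the integers from $a$ to $b$, and $\bpi=3.14\ldots$ to avoid confusion with the target. The $L^2$ norms of vector and matrix valued functions use the Euclidean and Frobenius norms. The space $H^1(\rho)$ consists of the $f\in L^2(\rho)$ with weak gradient in $L^2(\rho)$. For $\rho\in\{\pi,\nu\}$ it contains $C_c^\infty$ as a dense subspace.

\paragraph{Gaussian inequalities.}
Let $F$ be a locally Lipschitz function of $v$ whose gradient has polynomial growth. The Gaussian Poincar\'e inequality is $\var_\varpi(F)\leq\varpi(|\nabla F|^2)$. If $F\in C_c^\infty$ and $R$ is its component in $L^2(\varpi)$ orthogonal to the affine functions, then
\begin{equation}\label{eq:hermite}
\varpi(R^2)\leq\tfrac12\varpi\big(|\nabla^2F|_{\rm F}^2\big)\,,
\end{equation}
because the form $\varpi(|\nabla^2F|_{\rm F}^2)$ acts as multiplication by $k(k-1)$ on Hermite polynomials of degree $k$.

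The Maurey--Pisier inequality \cite[Theorem 2.2]{Pis} states that $\E\Psi(F(v)-\varpi(F))\leq\E\Psi(\frac{\bpi}2\nabla F(v)\cdot v')$ for $\Psi$ convex and $v,v'\sim\varpi$ independent. With $\Psi(t)=t^4$ it gives
\begin{equation}\label{eq:L4}
\|F-\varpi(F)\|_{\varpi,4}\leq C\|\nabla F\|_{\varpi,4}\,.
\end{equation}
With $\Psi=\exp$ it gives $\varpi(e^{F-\varpi(F)})\leq\varpi(e^{2|\nabla F|^2})$. Consequently
\begin{equation}\label{eq:exp}
|\nabla F(v)|\leq a+b|v|\ \text{ with }\ b\leq\tfrac14\qquad\Longrightarrow\qquad\log\varpi(e^F)\leq\varpi(F)+4a^2+8b^2d\,.
\end{equation}

\paragraph{The Langevin generator.}
Let $V\in C^2$ be strongly convex with $\nabla^2V\preceq\Id$, and let $\nu=e^{-V}\dd x$ and $\Lg=\Delta-\nabla V\cdot\nabla$. For $\phi\in C_c^\infty$, Bochner's identity \cite{BGL} reads
\begin{equation}\label{eq:bochner}
\|\Lg\phi\|_\nu^2=\|\nabla^2\phi\|_\nu^2+\nu\big(\nabla\phi^\top\nabla^2V\,\nabla\phi\big)\,.
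\end{equation}
The operator $-\Lg$ is essentially self-adjoint on $C_c^\infty\subset L^2(\nu)$ \cite{Wie}, and its closure has quadratic form $\|\nabla F\|_\nu^2$ on $H^1(\nu)$. Its kernel consists of the constants, so $\Lg(C_c^\infty)$ is dense among the functions of mean zero.

Finally, let $F$ be bounded and $C^1$ with bounded gradient. Integration by parts gives $\nu(|\nabla V|^2F^2)=\nu(F^2\Delta V)+2\nu(F\,\nabla F\cdot\nabla V)$, and hence
\begin{equation}\label{eq:weighted}
\big\||\nabla V|F\big\|_\nu^2\leq2d\|F\|_\nu^2+4\|\nabla F\|_\nu^2\,.
\end{equation}
When $L=1$ this also holds for the pair $(U,\pi)$.

\section{Proofs for Subsection~\ref{subsec:justification}}\label{app:upper}

We begin with two bounds on the Gaussian smoothing of $U$. For $t\in[0,h]$ let $U_t(x):=\varpi\big(U(x+\sqrt{2t}v)\big)$ and $\ell_t:=\Delta U_t$, so that $U_t-U=\int_0^t\ell_s\,\dd s$. The function $\ell_0=\Delta U$ takes values in $[0,d]$ and is $\Gamma\sqrt d$-Lipschitz, and $|\partial_t\ell_t|\leq\Lambda d$. Hence $|\ell_t-\ell_h|\leq d\min\{1,\Gamma\epsilon,\Lambda\epsilon^2\}$. Since also $\nabla U$ is $1$-Lipschitz,
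\begin{equation}\label{eq:smoothing}
|U_h-U-h\ell_h|\leq\delta\,,\qquad|\nabla U_t-\nabla U|\leq\sqrt d\min\{\epsilon,\Gamma\epsilon^2\}\leq\zeta\,.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Fix $x$, and write $g_a:=\nabla U(a)$ for any point $a$. Put $r:=hg_x$ and $p:=x-r$, so that $y=p+\epsilon v$. By definition
\[
\En=U(y)-U(x)-\frac\epsilon2v\cdot(g_x+g_y)+\frac{\epsilon^2}8|g_x+g_y|^2\,.
\]
With $\En_0:=U(y)-U(p)-\frac\epsilon2v\cdot(g_p+g_y)$ this rearranges to
\begin{equation}\label{eq:split}
\En=\En_0+\big[U(p)-U(x)+r\cdot g_y\big]+\frac\epsilon2v\cdot(g_p-g_x)+\frac{\epsilon^2}8|g_y-g_x|^2\,.
\end{equation}
Gaussian integration by parts gives $\varpi(\En_0)=(U_h-U-h\ell_h)(p)$, so $|\varpi(\En_0)|\leq\delta$. Moreover
\[
\nabla_v\En_0=\frac\epsilon2N\,,\qquad N:=g_y-g_p-\epsilon\nabla^2U(y)v\,.
\]
We have $|N|\leq\epsilon|v|$, because two Hessians of $U$ differ by at most one in operator norm. Differentiating the other terms of \eqref{eq:split} yields
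\begin{equation}\label{eq:gradE}
|\nabla_v\En|\leq\frac\epsilon2|N|+2\epsilon|r|+\frac{\epsilon^4}4|v|\leq2\epsilon|r|+\epsilon^2|v|\,.
\end{equation}

\emph{First statement.} We have $U(p)-U(x)+r\cdot g_p\geq-|r|^2/2$, and $|\varpi(g_y)-g_p|\leq\zeta$ by \eqref{eq:smoothing}. Thus $\varpi(\En)\geq-\delta-|r|^2/2-\zeta|r|\geq-2\delta-|r|^2$. Now apply \eqref{eq:exp} to $-\En$, using \eqref{eq:gradE} and $\epsilon^4d\leq\delta^2$.

\emph{Second statement.} We claim that $\|N\|_{\varpi,4}\leq C\zeta$. The bound $C\epsilon\sqrt d$ is immediate. If $\Gamma<\infty$ then $N$ is locally Lipschitz in $v$. By symmetry of third derivatives, its Jacobian is almost everywhere $-\epsilon^2$ times the derivative of $\nabla^2U$ at $y$ in the direction $v$. Hence $|\nabla_vN|_{\rm F}\leq\Gamma\epsilon^2|v|$. Integration by parts gives
\[
\varpi(N)=(\nabla U_h-\nabla U)(p)-\epsilon^2\nabla\ell_h(p)\,,
\]
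which has norm at most $2\Gamma\epsilon^2\sqrt d$. The Poincar\'e inequality, applied to each coordinate, then gives $\varpi(|N|)\leq3\Gamma\epsilon^2\sqrt d$. Finally \eqref{eq:L4} applied to $|N|$ gives $\|N\|_{\varpi,4}\leq C\Gamma\epsilon^2\sqrt d$, which proves the claim. Since $t\mapsto1\wedge e^{-t}$ is $1$-Lipschitz, \eqref{eq:L4} and \eqref{eq:gradE} imply
\[
\|\alpha-\alpha\circ\sigma\|_{\varpi,4}\leq2\|\En-\varpi(\En)\|_{\varpi,4}\leq C\big(\epsilon\zeta+\epsilon|r|+\epsilon^4\sqrt d\big)\leq C\epsilon(\zeta+|r|)\,.
\]

\emph{Third statement.} Here the bound must not depend on $|r|$. Let $o:=(x+p)/2$ and $D:=U(x)-2U(o)+U(p)$. This is the sum of the Bregman divergences of $x$ and $p$ from $o$. Strong convexity and co-coercivity of $\nabla U$ therefore give
\[
D\geq\frac m4|r|^2\,,\qquad D\geq\frac12\big(|g_x-g_o|^2+|g_p-g_o|^2\big)\geq\frac14|g_x-g_p|^2\,.
\]
By convexity $r\cdot g_y\leq\Theta(v):=2\big[U(o+\epsilon v)-U(p+\epsilon v)\big]$, and $U(p)-U(x)+\Theta(0)=-D$. Also $|g_y-g_x|^2\leq8D+2\epsilon^2|v|^2$. Inserting these in \eqref{eq:split},
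\[
\En\leq F:=\En_0-(1-\epsilon^2)D+\Theta(v)-\Theta(0)+\frac\epsilon2v\cdot(g_p-g_x)+\frac{\epsilon^4}4|v|^2\,.
\]
By \eqref{eq:smoothing} and \eqref{eq:zeta},
\[
\varpi(\Theta)-\Theta(0)=2\big[(U_h-U)(o)-(U_h-U)(p)\big]\leq\zeta|r|\leq2\delta\sqrt D\leq D/4+4\delta^2\,.
\]
As $\epsilon^2\leq1/4$, it follows that $\varpi(F)\leq C\delta-D/2$. Next, $|\nabla\Theta|\leq2\epsilon(|g_o-g_p|+2\epsilon|v|)$, and so $|\nabla_vF|\leq4\epsilon\sqrt D+5\epsilon^2|v|$. Apply \eqref{eq:exp} to $qF$ with $q:=1/(128\delta)$. Since $q\epsilon^2\sqrt d\leq1/128$,
\[
\log\varpi(e^{q\En})\leq Cq\delta-qD/2+64q^2\epsilon^2D+200q^2\epsilon^4d\leq C\,.
\]
The statement follows because $1-\alpha\leq\En_+$, $1/\alpha=e^{\En_+}$ and $q\geq2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
Let $C_1$ be the constant in the first statement of Lemma~\ref{lem:energy}, and let $\lambda:=4C_1\epsilon^4$. Then $\lambda\leq C\delta\leq1/2$. Define
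\[
V(x):=\min_\xi\Big\{U(\xi)+\frac{|x-\xi|^2}{2\lambda}\Big\}\,.
\]
The minimiser is $\xi=(\Id+\lambda\nabla U)^{-1}(x)$, which is a $C^1$ function of $x$, and
\[
\nabla V(x)=\nabla U(\xi)=\frac{x-\xi}\lambda\,,\qquad\nabla^2V(x)=\nabla^2U(\xi)\big(\Id+\lambda\nabla^2U(\xi)\big)^{-1}\,.
\]
This gives the bounds on $\nabla^2V$, and $|\nabla U-\nabla V|\leq\lambda|\nabla V|$. Bounding $U(\xi)$ above by its quadratic majorant at $x$, and below by its tangent plane, we find
\[
\frac\lambda4|\nabla U|^2\leq\frac\lambda{2(1+\lambda)}|\nabla U|^2\leq U-V\leq\frac\lambda2|\nabla U|^2\,.
\]
This proves the first statement and $\pi\leq\nu$. For a function $F\geq0$ of the position, volume preservation and $\psi^{-1}=\sigma\circ\psi\circ\sigma$ give
\[
\pi(Q_hF)=\int F(x)\,\mu\circ\psi^{-1}(z)\,\dd z=\pi\big(F\,\varpi(e^{-\En})\big)\leq e^{C_1\delta}\pi\big(Fe^{U-V}\big)=e^{C_1\delta}\nu(F)\,.
\]
The same argument applies to $Q_t$ with stepsize $\sqrt{2t}\leq\epsilon$, since \eqref{eq:delta} is nondecreasing in the stepsize. The norm bound follows by Jensen's inequality.
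\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flux}]
By \eqref{eq:bochner}, and \eqref{eq:weighted} applied to each $\partial_i\phi$,
\begin{equation}\label{eq:apriori}
\|\nabla^2\phi\|_\nu\leq1\,,\qquad\|\nabla\phi\|_\nu\leq\frac{1+C\delta}{\sqrt m}\,,\qquad\big\||\nabla V||\nabla\phi|\big\|_\nu\leq C\sqrt{d/m}\,.
\end{equation}
As $\nabla U$ is $1$-Lipschitz and $t\leq1/2$, we have $|\nabla U(x)|\leq2|\nabla U(X_t)|+2\epsilon|v|\leq3|\nabla V(X_t)|+2\epsilon|v|$. Multiply by $|\nabla\phi(X_t)|$, integrate in $v$ and use Lemma~\ref{lem:nu} to obtain
\begin{equation}\label{eq:apriori2}
\big\||\nabla U|\,Q_t|\nabla\phi|\big\|_\pi\leq C\sqrt{d/m}\,,\qquad\text{hence}\qquad\big\|(\zeta+\epsilon^2|\nabla U|)\,Q_t|\nabla\phi|\big\|_\pi\leq C\delta\,.
\end{equation}

\emph{First statement.} We have $\partial_tQ_t\phi(x)=\varpi\big(\Delta\phi(X_t)-\nabla U(x)\cdot\nabla\phi(X_t)\big)$. Therefore $\partial_tQ_t\phi-Q_t\Lg\phi$ equals
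\[
Q_t\big((\nabla V-\nabla U)\cdot\nabla\phi\big)+(Q_t\nabla U-\nabla U)\cdot Q_t\nabla\phi+\sum_{i=1}^d{\rm cov}_\varpi\big(\partial_iU(X_t),\partial_i\phi(X_t)\big)\,.
\]
We bound the three terms in $L^2(\pi)$. The first is at most $C\epsilon^4\sqrt{d/m}\leq C\delta$, by Lemma~\ref{lem:nu} and \eqref{eq:apriori}. The second is at most $C\delta$ by \eqref{eq:apriori2}, since \eqref{eq:smoothing} gives $|Q_t\nabla U-\nabla U|\leq\zeta+t|\nabla U|$. By the Cauchy--Schwarz and Poincar\'e inequalities, the third is pointwise at most $\epsilon^2\sqrt d\,(Q_t|\nabla^2\phi|_{\rm F}^2)^{1/2}$ in absolute value, and so has norm at most $C\delta$. It remains to integrate in $t$.

\emph{Second statement.} Let $W:=\alpha\,(\phi\circ\psi-\phi)$, so that $J=\mu W$. From $\psi^{-1}=\sigma\circ\psi\circ\sigma$ and $\mu\alpha=\mu\wedge(\mu\circ\psi)$ we get $J\circ\psi^{-1}=-\mu\,W\circ\sigma$. Hence
\[
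u=W+W\circ\sigma\,,\qquad j=\tfrac12(W-W\circ\sigma)\,.
\]
At fixed $x$, decompose orthogonally in $L^2(\varpi)$,
\[
\phi(y)-\phi(x)=a(x)+\epsilon\,b(x)\cdot v+R(x,v)\,,\qquad a:=Q_h\phi-\phi\,,\quad b:=Q_h\nabla\phi\,.
\]
The first statement gives $\|a\|_\pi\leq(1+C\delta)\epsilon^2/2$. By \eqref{eq:hermite}, Lemma~\ref{lem:nu} and \eqref{eq:apriori}, we have $\|R\|_\mu^2\leq(1+C\delta)\epsilon^4/2$ and $\|b\|_\pi\leq(1+C\delta)/\sqrt m$. Thus
\[
\|a+R\|_\mu\leq(1+C\delta)\frac{\sqrt3}2\epsilon^2\,,\qquad\|j\|_\mu^2\leq\|W\|_\mu^2\leq\epsilon^2\|b\|_\pi^2+\|a+R\|_\mu^2\leq(1+C\delta)\frac{\epsilon^2}m\,.
\]
With $Y:=\alpha\,(a+R)$ we can write
\[
u=Y+Y\circ\sigma+\epsilon\,(\alpha-\alpha\circ\sigma)\,b\cdot v\,.
\]
By H\"older's inequality in $v$, the second statement of Lemma~\ref{lem:energy} and \eqref{eq:apriori2}, the last term has norm at most $C\delta\epsilon^2$ in $L^2(\mu)$. This gives the bound on $\|u\|_\mu$. Finally $\varpi(Y)-a=-\varpi\big((1-\alpha)(a+R)\big)$. By the third statement of Lemma~\ref{lem:energy}, this has norm at most $C\delta\|a+R\|_\mu\leq C\delta\epsilon^2$ in $L^2(\pi)$, which gives the bound on $\varpi(u)-2a$.
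\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Since $\|wf\|_\nu\leq\|f\|_\pi$, the operator $f\mapsto f-Q_t(wf)$ has norm at most $3$ on $L^2(\pi)$.

\emph{First statement.} By density we may take $f\in C_c^\infty$. From $(1-w)^2\leq U-V$, Lemma~\ref{lem:nu} and \eqref{eq:weighted},
\[
\|(1-w)f\|_\pi\leq C\epsilon^2\big\||\nabla U|f\big\|_\pi\leq C\delta\|f\|_\pi+C\epsilon^2\|\nabla f\|_\pi\,.
\]
Let $\Phi:=wf$. Its gradient is $w\,(\nabla f+f\nabla(V-U))$, so in the same way $\|\nabla\Phi\|_\nu\leq C\|\nabla f\|_\pi+C\delta\|f\|_\pi$. Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ is the spectral projection of $\Phi$ for $-\Lg$ on $[0,\epsilon^{-2}]$. Then
\[
\epsilon^2\|\Lg\Phi_1\|_\nu\leq\epsilon\|\nabla\Phi\|_\nu\,,\qquad\|\Phi_2\|_\nu\leq\epsilon\|\nabla\Phi\|_\nu\,.
\]
Lemma~\ref{lem:flux} gives $\|Q_t\phi-\phi\|_\pi\leq C\epsilon^2\|\Lg\phi\|_\nu$ on the core $C_c^\infty$, and hence also for $\phi=\Phi_1$. Lemma~\ref{lem:nu} gives $\|Q_t\Phi_2-\Phi_2\|_\pi\leq3\|\Phi_2\|_\nu$. Therefore $\|Q_t\Phi-\Phi\|_\pi\leq C\epsilon\|\nabla\Phi\|_\nu$, and we conclude with the triangle inequality.

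\emph{Second statement.} Both sides are continuous on $L^2(\pi)$, so we may take $f$ bounded. Let $F:=Q_hf$ and $G:=f\circ\psi-f$. Then $F\in H^1(\pi)$, with
\[
F-f=\varpi(G)\,,\qquad\epsilon\nabla F=(\Id-h\nabla^2U)\,\varpi(vG)\,.
\]
Take $e(v)=1$, or $e(v)=\theta\cdot v$ for a unit vector $\theta$. By the third statement of Lemma~\ref{lem:energy},
\[
\varpi(eG)^2\leq\varpi(e^2/\alpha)\,\varpi(\alpha G^2)\leq C\varpi(\alpha G^2)\,.
\]
Taking the supremum over $\theta$, integrating in $x$ and using Proposition~\ref{prop:flux},
\[
\|F-f\|_\pi^2+\epsilon^2\|\nabla F\|_\pi^2\leq C\mu(\alpha G^2)\leq C\A_1(f)\,.
\]
Now apply the first statement to $F$, and the operator norm bound to $f-F$.
\end{proof}

\section{Proofs for Subsection~\ref{subsec:sharp}}\label{app:lower}

In this appendix potentials are given up to an additive constant. For $U=\omega^2|x|^2/2$ with $\epsilon\omega<2$, define $\vartheta\in(0,\bpi)$ by $2\sin(\vartheta/2)=\epsilon\omega$, and let $s_k:=\sin(k\vartheta)/\sin\vartheta$. The positions $x_k$ of $\psi^k(x,v)$ obey $x_{k+1}=(2-\epsilon^2\omega^2)x_k-x_{k-1}$, and for $k\in\mathbb Z$
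\begin{equation}\label{eq:gauss}
x_k=\cos(k\vartheta)\,x+\epsilon s_kv\,,\qquad H\circ\psi^k-H=\frac{\epsilon^2\omega^4}8\big(|x_k|^2-|x|^2\big)\,.
\end{equation}
The recursion and the energy identity hold for every $\epsilon>0$.

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
Choosing $b=f\circ\psi^l(z)$ in \eqref{eq:A-min}, with $l:=\lfloor T/2\rfloor$, gives
\begin{equation}\label{eq:A-upper}
\A_T(f)\leq\frac1{T+1}\sum_{k=0}^T\|f-f\circ\psi^{l-k}\|_\mu^2\,.
\end{equation}
For the first statement we may assume $m\epsilon^2<4$, since $\gamma_T\leq1$. Let $f$ be the first coordinate of $x$. For $|i|\leq T$ we have $|s_i|\leq|i|$ and $1-\cos(i\vartheta)\leq i^2m\epsilon^2/2$, so \eqref{eq:gauss} gives
\[
\|f-f\circ\psi^i\|_\mu^2\leq m\epsilon^2i^2(1+m\tau^2/4)\,\var_\pi(f)\,.
\]
The average of $(l-k)^2$ over $k$ is at most $(T+2)^2/12$, which proves the first bound. The second bound follows from it if $m\tau^2\leq1$, and is trivial otherwise.

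For the second statement take $U(x)=\sqrt{a^2+x^2}+ax^2/2$ with $a>0$, and $f=U$. As $a\to0$, $\pi$ tends to the Laplace distribution and $\var_\pi(U)\to1$ by dominated convergence. (This is an equality case of the varentropy bound, see \cite{FMW}.) Fix $a$. The leapfrog integrator converges pointwise to the flow, uniformly on bounded time intervals, and the flow conserves $H$. By \eqref{eq:A-upper} and dominated convergence, $\A_T(H\wedge M)\to0$ for each $M$. Letting $M\to\infty$ shows that $\A_T(H)\to0$. As $\A_T^{1/2}$ is a seminorm,
\[
\limsup\A_T(U)\leq\var_\mu\big(U-\tfrac23H\big)=\tfrac19\var_\pi(U)+\tfrac29\,.
\]
This is at most $(\frac13+\eta)\var_\pi(U)$ for $a$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We test with $f=\mathbf 1_O$, for $O$ a small ball centred at $0$. Let $Z:=\psi^K(\check Z)\sim\mu$. Since $f$ is an indicator,
\begin{equation}\label{eq:indicator}
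\A_T(f)=\E_{\bar\mu}\big[f(Z)\big(1-S_Tf(\check Z)\big)\big]\,,\qquad\text{so}\qquad\gamma_T\leq\frac{\E_{\bar\mu}\big[1-S_Tf(\check Z)\mid f(Z)=1\big]}{1-\pi(O)}\,.
\end{equation}
The snippet of $\check Z$ consists of consecutive states of the orbit of $Z$, including $Z$ itself. The quantity $1-S_Tf(\check Z)$ is the share of its weight lying outside $O$.

\emph{The case $\epsilon\geq2$.} Take $U=|x|^2/2$. From $x=0$ the recursion gives $|x_k|\geq|k|\epsilon|v|$, so the energy error at step $k$ is at least $2k^2|v|^2$. Shrinking $O$ in \eqref{eq:indicator} yields $\gamma_T\leq2\sum_{k\geq1}(1+4k^2)^{-d/2}\leq Ce^{-cd}$. We now assume $\epsilon<2$.

\emph{The potential.} Let $n$ be the least positive integer with $2\sin(\bpi/(2n))\leq0.9\,\epsilon$, so that $n\geq2$. Set $\vartheta:=\bpi/n$ and $\omega:=2\sin(\vartheta/2)/\epsilon$. Successive values of $\sin(\bpi/(2n))$ have ratio at least $1/\sqrt2$. Hence $\omega^2\in[0.4,0.81]$ and $n\leq6/\epsilon$. Let $M:=\max\{1,\lfloor n/4\rfloor\}$, so that $2M\leq n\leq8M$. For $k\in\llbracket1,M\rrbracket$,
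\[
s_k-s_{k-1}=\frac{\cos((k-1/2)\vartheta)}{\cos(\vartheta/2)}\in[1/2,1]\,.
\]
Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[3/8,\infty)$. With $\varrho:=\epsilon\sqrt d$ and $B:=c_1\epsilon^sd$, define
\[
U(x):=\frac{\omega^2}2|x|^2+W(x)\,,\qquad W(x):=B\sum_{k=1}^M\chi\big(|x|/\varrho-s_{k-1}\big)\,.
\]
Thus $W$ is a radial staircase, whose steps occupy disjoint shells. Write $W=B\,\Xi(|x|/\varrho)$. The first four derivatives of $\Xi$ are universally bounded and vanish on $[0,1/8]$. For a radial function $\Xi(r)$, $r=|x|$, the Hessian is $(\Xi'/r)\Id+(\Xi''-\Xi'/r)xx^\top/r^2$ and the Laplacian is $\Xi''+(d-1)\Xi'/r$. It follows that
\[
|\nabla^2W|_{\rm op}\leq\frac{CB}{\varrho^2}=\frac{CB}{\epsilon^2d}\,,\qquad
{\rm Lip}_{\rm F}(\nabla^2W)\leq\frac{CB\sqrt d}{\varrho^3}=\frac{CB}{\epsilon^3d}\,,\qquad
\frac{|\Delta^2W|}d\leq\frac{CBd}{\varrho^4}=\frac{CB}{\epsilon^4d}\,.
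\]
So $U\in\mathcal U_s(4,d)\subset\mathcal U_s(\kappa,d)$ when $c_1$ is a small enough universal constant. If $B<1$ the claimed bound is trivial, so we assume $B\geq1$.

\emph{The orbits.} Choose $O$ of radius less than $\varrho/16$ and with $\pi(O)\leq1/2$. Call $v$ regular if $\big||v|/\sqrt d-1\big|<1/(16M)$. By concentration of the $\chi^2$ distribution, this fails with probability at most $2e^{-cd/M^2}\leq2e^{-c\epsilon^2d}$.

Let $x\in O$, let $v$ be regular, and let $(x_k)$ be the orbit \eqref{eq:gauss} of the quadratic part of $U$. Write $\bar k$ for the distance from $k$ to $n\mathbb Z$. Then $|s_k|=s_{\bar k}\leq\bar k$, and $s_{\bar k}$ increases with $\bar k$. Consequently
\[
\big||x_k|/\varrho-s_{\bar k}\big|<1/8\quad\text{if }\bar k\leq M\,,\qquad|x_k|/\varrho>s_M-1/8\quad\text{if }\bar k>M\,.
\]
So $\nabla W(x_k)=0$ and $W(x_k)=B(\bar k\wedge M)$ for all $k\in\mathbb Z$. The integrator jumps over every step of the staircase, and $(x_k)$ is also the orbit for $U$.

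If $\bar k=0$ then $x_k=\pm x\in O$ and the energy error is zero. Otherwise $|x_k|>7\varrho/8>|x|$, and the energy error is at least $B(\bar k\wedge M)$. Relative to $\mu(x,v)$, the states between two successive visits to $O$ therefore have total weight at most
\[
2\sum_{k\geq1}e^{-Bk}+8Me^{-BM}\leq Ce^{-B}\,.
\]
A snippet containing $i\geq1$ visits to $O$ meets at most $i+1\leq2i$ such excursions. Hence $1-S_Tf(\check Z)\leq2Ce^{-B}$ whenever $Z=(x,v)$ is as above, whatever $T$. By \eqref{eq:indicator}, $\gamma_T\leq Ce^{-B}+4e^{-c\epsilon^2d}$, which concludes the proof.
\end{proof}

\end{document}
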